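# Booking Feasibility in Passive Gas Networks is ∀ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether a booking in the European entry-exit gas market is feasible (FB), for passive networks of arbitrary topology with the quadratic Weymouth law. The problem was known to be weakly coNP-hard. We prove that it is complete for ∀ℝ, the class of the universal theory of the reals. This holds even with a single exit, identical pipes, one fixed potential interval for all nodes, and bookings in {0,1,2,3}. Hence FB is strongly coNP-hard, and it is not in coNP unless NP = ∃ℝ. In the same model, FB stays hard if a sufficiently small constant relative tolerance on the booking is allowed. Moreover, the maximum potential-difference between two given nodes has no polynomial-time approximation within any factor unless P = ∃ℝ.

## 1. Introduction

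In the European entry-exit system, gas traders acquire the right to inject or withdraw gas up to a booked amount at a node of the network. Later they nominate the quantities that they actually want to ship. The network operator must be able to transport every balanced nomination within the booked amounts, and a booking with this property is called feasible. Deciding feasibility (FB) is therefore a question about a continuum of load scenarios.

We study FB for stationary flows in passive networks, which consist of pipes only. Each node has a potential, namely its squared pressure, and the potential drop along a pipe is quadratic in the flow. Bookings in networks with active elements are treated in [10], and network design under uncertain loads in [16].

For capacitated linear flows, FB is coNP-complete [4]. For potential-based flows, Labbé, Plein, and Schmidt [6] reduce FB to maximizing the potential-difference between each pair of nodes (MPD). This yields polynomial-time algorithms for a linear potential law and, for the nonlinear law, on trees [6, 12] and on a single cycle [7].

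The work closest to ours is that of Thürauf [15], who proves by a reduction from Partition that FB is coNP-hard and MPD is NP-hard. To our knowledge, these are the best previous lower bounds in this model. He asks whether FB is strongly hard and whether it belongs to coNP, and he proposes approximation algorithms as a way of deciding FB up to a tolerance. One known obstacle to membership in coNP is that rational nominations can have irrational flows [9].

We address these three points with the following results. All of them concern the quadratic law and hold for networks with one exit and identical pipes.

- FB is ∀ℝ-complete, even if all nodes have the same potential interval and all numbers in the input are integers below an absolute constant (Theorem 4.7). MPD is ∃ℝ-complete, even with prescribed flow directions (Corollary 4.8).
- There are infeasible bookings for which every rational nomination that witnesses infeasibility has exponential coding length (Corollary 4.9). This needs no complexity assumption.
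- It is ∃ℝ-complete to decide whether the maximum potential-difference between two given nodes is positive (Theorem 5.1).
- For some constant $\varepsilon>0$, it is NP-hard to distinguish instances in which $(1-\varepsilon)b$ is infeasible from those in which $(1+\varepsilon)b$ is feasible, where $b$ is the booking. Again, one potential interval for all nodes suffices (Theorem 5.3).

| Potential law | Graphs | Complexity of FB |
|---|---|---|
| linear | general | in P [6] |
| quadratic | trees, single cycles | in P [6, 7, 12] |
| quadratic | treewidth two | weakly coNP-hard (the instances of [15]) |
| quadratic | general | ∀ℝ-complete, strongly coNP-hard (this paper) |

*Table 1. Complexity of FB in passive potential-based networks.*

Our main tool is a gadget of five pipes that sends at least as much gas to one outlet as to another, with equality exactly if two given nodes have the same potential. Equality cases of convexity inequalities also drive the reduction in [15] and the gadgets of Groß, Pfetsch, and Skutella [2] for two-stage gas flows. We reduce from the problem ETR-INV of Abrahamsen, Adamaszek, and Miltzow [1]. To pass from equations to a strict inequality, we use the established device of generating a doubly exponentially small number; see, e.g., [14].

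Section 2 defines the problems, and Section 3 collects basic facts and analyzes the gadget. Section 4 contains the completeness proof and Section 5 the results on approximation. Section 6 concludes.

## 2. Problem Description

We use the model of [6, 15]. A network is a weakly connected directed graph $G=(V,A)$ with coefficients $\Lambda_a>0$ for $a\in A$. Each node $u$ is an entry ($\sigma_u=1$), an exit ($\sigma_u=-1$), or an inner node ($\sigma_u=0$). Parallel arcs occur in our constructions, but we remove them at the end.

**Definition 2.1.** A *booking* is a vector $b\in\mathbb R_{\ge0}^V$ that vanishes at inner nodes. A *nomination* is such a vector $\ell$ with $\sigma^\top\ell=0$. It is *compliant* with $b$ if $\ell\le b$. We call $\ell_u$ the *load* of $u$.

**Definition 2.2.** Given potential bounds $0<\pi_u^-\le\pi_u^+$, a nomination $\ell$ is *feasible* if there are flows $q$ and potentials $\pi$ with

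$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=\sigma_u\ell_u,\qquad u\in V,\tag{1a}$$

$$\pi_u-\pi_v=\Lambda_aq_a|q_a|,\qquad a=(u,v)\in A,\tag{1b}$$

$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1c}$$

A booking is *feasible* if every compliant nomination is feasible.

For every nomination, (1a) and (1b) have a solution. Its flows are unique, and its potentials are unique up to a common shift [8, 11]. Define

$$\varphi_{w_1w_2}(b)=\max\{\pi_{w_1}-\pi_{w_2}:\ 0\le\ell\le b,\ \text{(1a), (1b)}\}.$$

By [6, Theorem 10], $b$ is feasible if and only if

$$\varphi_{w_1w_2}(b)\le\pi_{w_1}^+-\pi_{w_2}^-\qquad\text{for all }w_1,w_2\in V.\tag{2}$$

We consider the following problems with rational data.

> **FB.** *Input:* a network, potential bounds, and a booking $b$.
> *Question:* Is $b$ feasible?

> **MPD.** *Input:* a network, a booking $b$, nodes $w_1,w_2$, and a threshold $T$.
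> *Question:* Is $\varphi_{w_1w_2}(b)\ge T$?

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of a Boolean combination of polynomial equations and inequalities with integer coefficients. Their complements form ∀ℝ. One has NP ⊆ ∃ℝ ⊆ PSPACE; see [13].

**Lemma 2.3.** FB is in ∀ℝ. MPD and its variant with a strict inequality are in ∃ℝ.

*Proof.* Replace $|q_a|$ by a nonnegative variable whose square is $q_a^2$. Then $\varphi_{w_1w_2}(b)\ge T$ and $\varphi_{w_1w_2}(b)>T$ become existential sentences of polynomial size. So does the negation of (2). ∎

## 3. Notations and Basic Observations

Throughout, $O(x)$ denotes a quantity of absolute value at most $Cx$, where $C$ is an absolute constant, independent of the instance. "Sufficiently small" and "sufficiently large" also refer to absolute constants. Finitely many such constants are built into our reductions.

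Let $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$, so that (1b) reads $q_a=\Lambda_a^{-1/2}\psi(\pi_u-\pi_v)$. If $\pi_v\ge0$, we call $h_v=\sqrt{\pi_v}$ the *height* of $v$.

**Observation 3.1.**

(a) If $(\ell,q,\pi)$ satisfies (1a) and (1b), so does $(\lambda\ell,\lambda q,\lambda^2\pi)$ for every $\lambda\ge0$.

(b) If $r$ is the only exit, then $r$ has minimum potential, and $|q_a|\le\ell_r$ for all arcs $a$.

(c) Suppose that every $\kappa\Lambda_a$ is an integer of value at least 2. Replace each arc $a$ by a path of $\kappa\Lambda_a$ arcs with coefficient 1, using new inner nodes. The resulting graph is simple. All potential-differences between old nodes, as well as $\max\pi-\min\pi$, are multiplied by $\kappa$.

*Proof.* Part (a) is immediate. If the set $\{v:\pi_v<\pi_r\}$ in (b) were nonempty, it would have positive net inflow but contain no exit. Moreover, flow runs from higher to lower potentials, so it decomposes into paths ending at $r$. In (c), all arcs of a path carry the same flow, and the new potentials lie between those of its ends. ∎

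We refer to (c) as *subdividing with factor $\kappa$*. If all nodes have the same potential interval of length $L$, a nomination is feasible exactly if $\max\pi-\min\pi\le L$. Subdividing and using the interval $[1,1+\kappa L]$ then preserves the feasible nominations.

A *two-outlet network* $\mathcal N$ is a weakly connected network with two nonadjacent nodes $s$ and $t$, the *outlets*, in which every other node is an entry or an inner node. An *injection* $\ell$ assigns nonnegative loads to the entries, and $|\ell|$ denotes their sum. A *state* for $\ell$ is a pair $(q,\pi)$ that satisfies (1b) on all arcs and (1a) at all nodes except the outlets. Its net inflows $f_s,f_t$ at the outlets satisfy $f_s+f_t=|\ell|$.

A state is *grounded* if $\pi_s=\pi_t=0$. Merging the outlets into one exit shows that each injection has exactly one grounded state, and that its potentials are nonnegative. We denote the inflows at the outlets in this state by $g_s$ and $g_t$. The next lemma is the standard monotonicity argument for resistive networks.

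**Lemma 3.2.** Let $(q,\pi)$ be a state and $(q^0,\pi^0)$ the grounded state for the same injection. Then

$$(g_s-f_s)(\pi_s-\pi_t)\ge\frac12\sum_a\Lambda_a|q_a-q_a^0|^3.\tag{3}$$

Moreover, $g_s-f_s$ and $\pi_s-\pi_t$ have the same sign in $\{-1,0,1\}$.

*Proof.* The flow $q-q^0$ has net outflow $g_s-f_s$ at $s$, the opposite amount at $t$, and zero elsewhere. Multiplying these net outflows by $\pi-\pi^0$ and summing over the nodes gives

$$(g_s-f_s)(\pi_s-\pi_t)=\sum_a\Lambda_a(q_a-q_a^0)\bigl(q_a|q_a|-q_a^0|q_a^0|\bigr).$$

Now (3) follows from $(x-y)(x|x|-y|y|)\ge|x-y|^3/2$. If $q\ne q^0$, the product on the left is positive. If $q=q^0$, both factors vanish. ∎

We now introduce the gadget.

**Definition 3.3.** A *comparator* on two distinct nodes $x,y$ consists of a new inner node $m$, its *middle node*, and five arcs with coefficients

$$\Lambda_{(x,m)}=\Lambda_{(y,m)}=\tfrac12,\qquad\Lambda_{(m,s)}=\tfrac18,\qquad\Lambda_{(x,t)}=\Lambda_{(y,t)}=1.$$

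Let $\pi_s=\pi_t=0$ and $\pi_x,\pi_y\ge0$. The net outflow of $m$ is continuous and strictly increasing in $\pi_m$. Flow conservation at $m$ therefore determines $\pi_m$, and $0\le\pi_m\le\max\{\pi_x,\pi_y\}$. The *deficit* of the comparator is the flow it sends to $t$ minus the flow it sends to $s$:

$$D=h_x+h_y-q_{(m,s)}.$$

**Lemma 3.4.** Let $\delta=|h_x-h_y|$ and $H=\max\{h_x,h_y\}$. If $H=0$, all five flows vanish. Otherwise,

$$\frac{\delta^2}{18H}\le D\le\frac{8\delta^2}{H}\qquad\text{and}\qquad|q_{(w,m)}-h_w|\le2\delta\quad\text{for }w\in\{x,y\}.$$

*Proof.* The case $H=0$ is clear, so assume $H=h_x>0$. Write the flows on $(x,m)$, $(y,m)$, and $(m,s)$ as $p+\mu$, $p-\mu$, and $2p$, where $p,\mu\ge0$. Then $\pi_m=p^2/2$ and

$$h_x^2=\frac{p^2+(p+\mu)^2}{2}=\Bigl(p+\frac\mu2\Bigr)^2+\frac{\mu^2}{4},\qquad h_y^2=\frac{p^2+(p-\mu)|p-\mu|}{2}.$$

Since $h_y^2\ge0$, we have $\mu\le2p$. If $\mu\le p$, then $h_y^2=(p-\mu/2)^2+\mu^2/4$. If $\mu>p$, then $h_y^2=\mu(p-\mu/2)\ge(p-\mu/2)^2$. In both cases,

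$$p-\frac\mu2\le h_y\le p,\qquad p+\frac\mu2\le h_x\le p+\mu.$$

Hence $\mu/2\le\delta\le3\mu/2$, and $|q_{(w,m)}-h_w|\le\mu\le2\delta$ for $w\in\{x,y\}$. Furthermore,

$$D\ge h_x-\Bigl(p+\frac\mu2\Bigr)=\frac{\mu^2/4}{h_x+p+\mu/2}\ge\frac{\mu^2}{8H}\ge\frac{\delta^2}{18H}.$$

Finally, $h_x^2+h_y^2\le2p^2+\mu^2$ gives

$$HD\le(h_x+h_y+2p)D=(h_x+h_y)^2-4p^2\le2\mu^2\le8\delta^2.\qquad∎$$

## 4. Hardness

We reduce the following problem to the infeasibility of a booking. It is ∃ℝ-complete by [1, Theorem 7]; we have multiplied the variables of [1] by two.

> **ETR-INV.** *Input:* a system $\Phi$ of equations of the forms $X=2$, $X+Y=Z$, and $XY=4$.
> *Question:* Does $\Phi$ have a solution with all variables in $[1,4]$?

We call $\Phi$ *solvable* if the answer is yes. The reduction has four steps.

1. We rewrite $\Phi$ with constraints that can be expressed by flow conservation.
2. We check each constraint by a comparator. Then $g_s\le g_t$ always holds, and equality for a nonzero injection corresponds to a solution.
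3. We add one reversed comparator, whose effect near a solution is positive but doubly exponentially small. Afterward, $g_s>g_t$ is possible exactly if $\Phi$ is solvable.
4. We turn this inequality into the violation of a potential bound.

**Definition 4.1.** A *standard system* $\mathcal S$ has variables that come in pairs $z,\bar z$, and a list of constraints, possibly with repetitions, of two kinds:

- *linear:* $\sum_z\alpha_zz=\beta$ or $\sum_z\alpha_zz\le\beta$, with one to three variables and $\alpha_z,\beta\in\{1,\dots,300\}$;
- *hyperbolic:* $z^2+1=4\bigl((z')^2+1\bigr)$, with distinct variables $z,z'$.

For every pair, the list contains the *range constraints* $z+\bar z=16$, $z\le15$, and $\bar z\le15$. An *$\eta$-solution* is a real vector that violates each constraint by at most $\eta$.

The coordinates of a solution lie in $[1,15]$. Those of an $\eta$-solution lie in $[1-2\eta,15+\eta]$, and thus in $[1/2,16]$ if $\eta\le1/4$. Whenever we introduce a variable, its partner and their range constraints are included.

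The *product block* on variables $X,Y$ has new variables $P,Q$ and the constraints

$$P+2Q+6\bar X=96,\qquad8P+16\bar Q+\bar Y=272,\qquad P^2+1=4(Q^2+1).$$

Given the range constraints, these say that $P+2Q=6X$, $P-2Q=Y/8$, and $(P+2Q)(P-2Q)=3$. Every $\eta$-solution with $\eta\le1/4$ therefore satisfies

$$XY=4+O(\eta).\tag{4}$$

Conversely, if $X,Y\in[1,4]$ and $XY=4$, then $P=3X+Y/16$ and $Q=3X/2-Y/32$ lie in $[1,15]$ and satisfy the block.

After adding unused variables, we may assume that $\Phi$ has $n\ge2$ variables and at most $n$ equations. Put

$$k=6n,\qquad\tau=4^{-2^k}.$$

The number $\tau$ occurs only in the analysis. The standard system $\mathcal S(\Phi)$ contains $X\le4$ for each variable $X$ of $\Phi$. It represents the three types of equations by $X=2$, by $X+Y+\bar Z=16$, and by a product block on $X,Y$. In addition, it has variables $y_j,y_j'$ for $0\le j\le k$, a product block on each pair $y_j,y_j'$, and the constraints

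$$4y_0=9,\qquad y_j+y_j'+2\bar y_{j+1}=32\quad(0\le j<k).$$

These encode Heron's iteration $y_{j+1}=(y_j+4/y_j)/2$. We abbreviate $y=y_k$ and $y'=y_k'$. The system has $O(n)$ variables and constraints.

**Lemma 4.2.** Let $\eta\ge0$ be sufficiently small.

(a) If $\Phi$ is solvable, then $\mathcal S(\Phi)$ has a solution with $16/9\le y'<2<y\le9/4$.

(b) Every $\eta$-solution of $\mathcal S(\Phi)$ satisfies $y-y'=O(\eta+\tau)$.

(c) If $\Phi$ is not solvable and $\mathcal S(\Phi)$ has an $\eta$-solution, then $\tau=O(\eta)$.

*Proof.* The exact iteration satisfies $y_{j+1}-2=(y_j-2)^2/(2y_j)$. Thus $y_j\in(2,9/4]$ and $y_j'=4/y_j\in[16/9,2)$ for all $j$, which gives (a).

For (b), put $a_j=|y_j-2|$. By (4) and $y_j\ge1/2$, we have $y_j'=4/y_j+O(\eta)$. Hence there is an absolute constant $C$ with

$$a_0\le\tfrac14+C\eta,\qquad a_{j+1}\le a_j^2+C\eta.$$

Let $\eta\le1/(16C)$ and $\tau_j=4^{-2^j}\le1/4$. Induction gives $a_j\le\tau_j+4C\eta$, because

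$$(\tau_j+4C\eta)^2+C\eta\le\tau_{j+1}+2C\eta+16C^2\eta^2+C\eta\le\tau_{j+1}+4C\eta.$$

Consequently, $|y-y'|\le a_k(y+2)/y+O(\eta)=O(\eta+\tau)$.

For (c), we use [5, Theorem 1]. It states that if a compact connected set in $\mathbb R^n$, $n\ge2$, is defined by $\nu$ weak polynomial inequalities, then a nonzero minimum of a polynomial on this set has absolute value at least

$$\bigl(2^{4-n/2}\max\{E,2n+2\nu\}\,d^n\bigr)^{-n2^nd^n}.$$

Here all polynomials have integer coefficients of absolute value at most $E$, and their degrees are at most the even number $d$.

Let $F$ be the sum of the squared residuals of the equations of $\Phi$. It is positive on $[1,4]^n$. With $\nu=2n$, $d=4$, and $E=16n$, we obtain

$$\min_{[1,4]^n}F\ge2^{-7n^28^n}\ge2^{-2^k}\ge n\tau^2.$$

Now project the values that an $\eta$-solution gives to the variables of $\Phi$ onto $[1,4]$. Each value moves by at most $2\eta$. By (4) and the linear constraints, $F=O(n\eta^2)$ at the projected point. This proves (c). ∎

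Next we build a two-outlet network $\mathcal N(\mathcal S)$ for a standard system $\mathcal S$. It has a reference entry $o$ and, for each variable $z$, an entry that we also call $z$. Each constraint $j$ gets a *test node* $v_j$ and a comparator on $v_j$ and a second node, the *target* of $v_j$.

- For a linear constraint, the target is $o$. For each of its variables $z$, we add an arc $(z,v_j)$ with coefficient $\beta^2/(4\alpha_z^2)$. The node $v_j$ is an inner node for an equation and an entry for an inequality.
- For a hyperbolic constraint $z^2+1=4((z')^2+1)$, the target is $z'$. We add an arc $(z,v_j)$ with coefficient $3/4$, and $v_j$ is an inner node.

All coefficients belong to a fixed finite set of rationals. Let $D_j$ be the deficit of the $j$th comparator. Every grounded state satisfies

$$g_t-g_s=\sum_jD_j\ge0.\tag{5}$$

From now on, $\xi_z$ denotes the value of the variable $z$.

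**Lemma 4.3.** Let $\xi$ solve a standard system $\mathcal S$ with $M$ constraints. Then $\mathcal N(\mathcal S)$ has an injection $\ell$ with $|\ell|\ge4M$ whose grounded state satisfies $\pi_o=1$, $\pi_z=1+\xi_z^2$ for all $z$, and $D_j=0$ for all $j$. All its arc flows lie in $[0,32]$.

*Proof.* Define $\pi_o$ and $\pi_z$ as stated, and give each test node the potential of its target. By Lemma 3.4, each comparator has zero deficit and draws the flow $2h_{v_j}$ from both $v_j$ and its target. Here $1\le h_{v_j}\le16$.

For a linear constraint, $v_j$ passes on 2 units and receives $\sum_z2\alpha_z\xi_z/\beta$. This sum equals 2 for an equation. For an inequality it is at most 2, and the entry $v_j$ supplies the rest.

For a hyperbolic constraint, $\pi_z-\pi_{v_j}=3\pi_{v_j}$. Hence the arc $(z,v_j)$ carries $2h_{v_j}$, as required.

All arc flows lie in $[0,32]$. All arcs at $o$ and at the variable nodes point away from them, so their loads are nonnegative. Finally, each comparator delivers at least 4 units to the outlets. ∎

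For the converse, we call potentials on $\mathcal N(\mathcal S)$ *admissible* if $\pi\ge0$, $\pi_s=\pi_t=0$, and the flows given by (1b) have zero net outflow at inner nodes and nonnegative net outflow at test nodes. Nothing is required at $o$ or at the variable nodes. Hence grounded states still give admissible potentials if further gadgets are attached to these nodes and to the outlets.

If $\pi_o>0$, we read off the values

$$\xi_z=\psi(\pi_z-\pi_o)/h_o.\tag{6}$$

They do not change when $\pi$ is scaled.

**Lemma 4.4.** Let $\pi$ be admissible with $\max\pi=1$. Suppose that $\sum_jD_j\le\eta^2$, where $\eta\ge0$ is sufficiently small. Then $h_o\ge1/16$, and $\xi$ is an $O(\eta)$-solution of $\mathcal S$ with $\xi\ge1/2$. Moreover, the test node of a constraint $z\le15$ has net outflow

$$\tfrac2{15}h_o(15-\xi_z)+O(\eta).$$

*Proof.* By Lemma 3.4, the heights of a test node $v$ and its target differ by at most $5\eta$. Their potentials thus differ by $O(\eta)$, and $v$ sends $2h_v+O(\eta)$ into its comparator. If $v$ belongs to a linear constraint and has net outflow $d_v$, then

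$$\sum_z\frac{2\alpha_z}{\beta}\,\psi(\pi_z-\pi_v)+d_v=2h_o+O(\eta),\qquad\pi_v=\pi_o+O(\eta).\tag{7}$$

Here $d_v\ge0$, and $d_v=0$ for an equation.

We first bound $h_o$. For the constraint $z\le15$, (7) gives $\psi(\pi_z-\pi_v)\le15h_o+O(\eta)$. Hence $\pi_z\le226\pi_o+O(\eta)$ for every variable $z$. This bound carries over to the test nodes and then to the middle nodes. Since $\max\pi=1$, we get $\pi_o\ge1/256$ for small $\eta$.

We have $|\psi(x)-\psi(x')|\le\sqrt{2|x-x'|}$ for all $x,x'$. Thus (7) shows that $\xi$ satisfies the range constraints up to $O(\sqrt\eta)$, and so $\xi\ge1/2$ for small $\eta$. It follows that $\pi_z-\pi_o\ge1/1024$, and that $\pi_z-\pi_v\ge1/2048$ in (7).

On $[1/2048,\infty)$, the function $\psi$ is Lipschitz continuous. Therefore (7) gives

$$h_o\sum_z\frac{2\alpha_z}{\beta}\,\xi_z+d_v=2h_o+O(\eta).$$

This proves the claims on the linear constraints and on the net outflow.

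For a hyperbolic constraint, the arc $(z,v)$ carries $2h_v+O(\eta)$. Hence $\pi_z=4\pi_v+O(\eta)=4\pi_{z'}+O(\eta)$. Dividing by $\pi_o$ yields $\xi_z^2+1=4(\xi_{z'}^2+1)+O(\eta)$. ∎

Let $\Gamma$ be a positive integer. We obtain $\mathcal N^+(\Phi)$ from $\mathcal N(\mathcal S(\Phi))$ by adding a comparator on $y,y'$ in which $s$ and $t$ are exchanged and all five coefficients are multiplied by $\Gamma^2$. For given potentials, this divides its flows by $\Gamma$. Let $D_*$ be the deficit that an ordinary comparator would have at the potentials $\pi_y,\pi_{y'}$. The grounded states of $\mathcal N^+(\Phi)$ then satisfy

$$g_t-g_s=\sum_jD_j-\frac{D_*}{\Gamma}.\tag{8}$$

**Lemma 4.5.** Let $\Gamma$ be a sufficiently large absolute constant. Then $\Phi$ is solvable if and only if $\mathcal N^+(\Phi)$ has an injection $\ell$ with $g_s>g_t$. For every such injection, the test nodes $v,v'$ of the constraints $y\le15$ and $y'\le15$ satisfy

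$$0<|\ell_v-\ell_{v'}|=O(\tau|\ell|).\tag{9}$$

*Proof.* Let $\Phi$ be solvable. Take the solution of Lemma 4.2(a) and the potentials of Lemma 4.3, and determine the potential of the new middle node by flow conservation. The heights of $y$ and $y'$ are distinct and lie in $[2,5/2]$. By Lemma 3.4, we have $D_*>0$, and the five new flows are positive. The loads thus stay nonnegative, and (8) gives $g_s>g_t$.

Conversely, let $g_s>g_t$. None of the constants below depends on $\Gamma$. The grounded potentials are admissible on $\mathcal N(\mathcal S(\Phi))$, and by (8) they do not all vanish there. Scale the injection so that their maximum there is 1, and put $\eta=(\sum_jD_j)^{1/2}$. Then

$$\eta^2<D_*/\Gamma\le(h_y+h_{y'})/\Gamma\le2/\Gamma.$$

For large $\Gamma$, Lemma 4.4 applies. It gives an $O(\eta)$-solution $\xi$ that is accurate enough for Lemma 4.2.

Put $\theta=|\xi_y-\xi_{y'}|$. From $h_z=h_o\sqrt{1+\xi_z^2}$ we get $|h_y-h_{y'}|\le h_o\theta$ and $h_y\ge h_o$. Lemma 3.4 now yields $D_*\le8h_o\theta^2\le8\theta^2$. Hence

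$$\eta<\sqrt{8/\Gamma}\;\theta,\tag{10}$$

and in particular $\theta>0$.

By Lemma 4.2(b), $\theta\le C(\eta+\tau)$ for an absolute constant $C$. If $C\sqrt{8/\Gamma}\le1/2$, this and (10) imply

$$\theta\le2C\tau,\qquad\eta\le2C\sqrt{8/\Gamma}\;\tau.$$

If $\Phi$ were not solvable, Lemma 4.2(c) would give $\tau=O(\eta)=O(\tau/\sqrt\Gamma)$. This is false for large $\Gamma$, so $\Phi$ is solvable.

Finally, Lemma 4.4 and (10) give

$$|\ell_v-\ell_{v'}|=\tfrac2{15}h_o\theta+O(\theta/\sqrt\Gamma).$$

For large $\Gamma$, this quantity is positive and $O(\tau)$. Since $|\ell|\ge g_t\ge h_o\ge1/16$, we obtain (9), which is invariant under scaling. ∎

We fix such a $\Gamma$. It remains to turn a two-outlet network $\mathcal N$ into a booking instance. For $B,R>0$, let $G(\mathcal N,B,R)$ arise by making $s$ and $t$ inner nodes and adding an entry $e$, an exit $r$, and three arcs, with

$$\Lambda_{(e,s)}=\frac R{B^2},\qquad\Lambda_{(s,r)}=\frac1{4B^2},\qquad\Lambda_{(t,r)}=\frac1{B^2},\qquad b_e=B,\qquad b_r=3B.$$

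The bookings at the entries of $\mathcal N$ are chosen later. We normalize $\pi_r=0$, so that $\pi\ge0$ by Observation 3.1(b). A compliant nomination induces an injection and a state of $\mathcal N$, and these satisfy

$$h_s=\frac{f_s+\ell_e}{2B},\qquad h_t=\frac{f_t}{B},\qquad2h_s+h_t\le3,\qquad\pi_e=R\,\frac{\ell_e^2}{B^2}+h_s^2.\tag{11}$$

**Lemma 4.6.**

(a) If a compliant nomination has $\pi_e\ge R+1$, then its injection satisfies $g_s\ge B\ge g_t$. If $\pi_e>R+1$, then $g_s>g_t$.

(b) Let $\ell$ be an injection with $|\ell|=2B$, and extend it by $\ell_e=B$ and $\ell_r=3B$. Then $\pi_e-(R+1)$ has the same sign as $g_s-g_t$.

*Proof.* In (a), the relations (11) give $h_s\ge1\ge h_t$, and hence $f_s\ge B\ge f_t$. Lemma 3.2 gives $g_s\ge f_s$, and thus $g_t\le f_t$. If $\pi_e>R+1$, then $h_s>1$ and $f_s>B$.

In (b), we have

$$h_s-1=\frac{f_s-B}{2B},\qquad h_s-h_t=\frac{3(f_s-B)}{2B}.$$

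By Lemma 3.2, $g_s-f_s$ and $f_s-B$ have the same sign. This is also the sign of their sum $g_s-B=(g_s-g_t)/2$, and of $\pi_e-(R+1)=h_s^2-1$. ∎

We can now prove the main result.

**Theorem 4.7.** FB is ∀ℝ-complete. There is an absolute integer constant $K$ such that this holds even for simple graphs with a single exit, $\Lambda_a=1$ for all arcs, $b\in\{0,1,2,3\}^V$, and potential interval $[1,K]$ at every node. In particular, FB is strongly coNP-hard, and it is in coNP if and only if NP = ∃ℝ.

*Proof.* Membership is Lemma 2.3. The coefficients of all networks $\mathcal N^+(\Phi)$ lie in one finite set of rationals. Let $\Lambda_{\max}\ge1$ be an integer upper bound on this set, and put $R=27\Lambda_{\max}$. Consider $G(\mathcal N^+(\Phi),1,R)$, book 2 units at every entry of $\mathcal N^+(\Phi)$, and give all nodes the same potential interval of length $R+1$.

Every node $v\ne e$ is joined to $r$ by a path of at most three arcs that avoids $e$. For a compliant nomination, each arc carries at most 3 units, so $0\le\pi_v\le R$. Hence a compliant nomination is infeasible if and only if $\pi_e>R+1$.

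Every nonzero injection can be scaled to $|\ell|=2$, and it then respects the booking. By Lemma 4.6, the booking is therefore infeasible if and only if some injection has $g_s>g_t$. By Lemma 4.5, this holds if and only if $\Phi$ is solvable.

Finally, subdivide with a suitable constant integer factor $\kappa$, and set $K=1+\kappa(R+1)$. The resulting instance has $O(n)$ nodes and arcs and can be built in polynomial time. The last two assertions follow because coNP ⊆ ∀ℝ and all numbers in the instance are bounded integers. ∎

Omitting the reversed comparator settles the complexity of MPD.

**Corollary 4.8.** MPD is ∃ℝ-complete, even with a single exit and unit coefficients. The same holds if the constraint $q\ge0$ is added to the definition of $\varphi$.

*Proof.* Membership follows as in Lemma 2.3. Consider $G(\mathcal N(\mathcal S(\Phi)),1,1)$ with booking 2 at the entries of $\mathcal N(\mathcal S(\Phi))$, and ask whether $\varphi_{er}(b)\ge2$.

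If so, Lemma 4.6(a) gives a nonzero injection with $g_s\ge g_t$. All deficits vanish by (5). After scaling, Lemmas 4.4 and 4.2(c) with $\eta=0$ show that $\Phi$ is solvable.

Conversely, let $\Phi$ be solvable, and scale the injection of Lemma 4.3 to $|\ell|=2$. Then $g_s=g_t=1$. Raise its grounded potentials by 1, and set $\ell_e=1$, $\ell_r=3$, $\pi_e=2$, and $\pi_r=0$. This satisfies (1a) and (1b) with nonnegative flows.

Subdividing and scaling the threshold accordingly gives unit coefficients. ∎

The construction also shows unconditionally that nominations written in binary cannot serve as short certificates.

**Corollary 4.9.** There are arbitrarily large instances of the form in Theorem 4.7 whose booking is infeasible, but in which every infeasible compliant nomination with rational loads has coding length $2^{\Omega(|V|)}$.

*Proof.* Apply the reduction to the solvable system $X_1=2,\dots,X_n=2$. Then $|V|=O(n)$. By Lemma 4.6(a) and (9), every infeasible compliant nomination has two loads whose difference is nonzero and $O(\tau)$. If they are rational, the product of their denominators is $\Omega(1/\tau)=\Omega(4^{2^{6n}})$. ∎

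We close this section with two remarks. First, exchanging entries and exits negates all flows and potential-differences. Hence all our results also hold with a single entry in place of a single exit.

Second, the comparator depends on the nonlinearity of (1b). Under a linear law, its deficit would be linear in $(\pi_x,\pi_y)$. A linear function that is nonnegative on the positive quadrant and zero on the diagonal vanishes identically, so it cannot detect whether $\pi_x=\pi_y$.

## 5. Hardness of Approximation

We first show that it is hard even to decide whether a potential-difference can become positive.

**Theorem 5.1.** Deciding whether $\varphi_{w_1w_2}(b)>0$ for two given nodes is ∃ℝ-complete, even with a single exit, unit coefficients, and $b\in\{0,1\}^V$. Hence, unless P = ∃ℝ, no polynomial-time algorithm approximates $\varphi_{w_1w_2}(b)$ within any multiplicative factor, even one that depends on the instance.

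*Proof.* Membership is Lemma 2.3. In $\mathcal N^+(\Phi)$, make $s$ and $t$ inner nodes, and add an exit $r$ with arcs $(s,r)$ and $(t,r)$ of coefficient 1. Book one unit at $r$ and at every entry.

For any nomination, the new arcs show that $\pi_s-\pi_t$ has the sign of $f_s-f_t$, which is the sign of $f_s-|\ell|/2$. By Lemma 3.2, it also has the sign of $g_s-f_s$. It therefore has the sign of the sum $g_s-|\ell|/2=(g_s-g_t)/2$.

Every injection can be scaled into the booking. By Lemma 4.5, $\varphi_{st}(b)>0$ if $\Phi$ is solvable, and $\varphi_{st}(b)=0$ otherwise. Subdividing preserves this, and any multiplicative approximation distinguishes the two cases. ∎

This theorem concerns two prescribed inner nodes, and the positive values in it are tiny. It does not by itself exclude deciding FB up to a fixed tolerance when all nodes share one potential interval. For this question, we use a theorem of Håstad [3]. It implies that, for formulas with $n$ clauses of three literals each, it is NP-hard to distinguish the following cases:

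- (Y) The formula is satisfiable.
- (N) Every truth assignment violates at least $n/10$ clauses.

Given such a formula, introduce a variable $X_\lambda$ for each literal $\lambda$. The value 1 stands for true and 4 for false. The standard system $\mathcal S_i$ of a clause $i$ with literals $\lambda_1,\lambda_2,\lambda_3$ consists of

- the inequality $X_{\lambda_1}+X_{\lambda_2}+X_{\lambda_3}\le9$;
- for each of its literals $\lambda$, the equation $X_\lambda+X_{\neg\lambda}=5$ and a product block on $X_\lambda,X_{\neg\lambda}$;
- the range constraints of all these variables.

It has at most 49 constraints. Let $\mathcal S$ be the concatenation of the lists $\mathcal S_i$, keeping repetitions, and let $M$ be its length. The subnetworks $\mathcal N(\mathcal S_i)$ of $\mathcal N(\mathcal S)$ share only $o$, the outlets, and variable nodes.

**Lemma 5.2.** In case (Y), $\mathcal S$ has a solution. In case (N), every injection of $\mathcal N(\mathcal S)$ satisfies $g_s\le(1-c)g_t$, where $c\in(0,1)$ is an absolute constant.

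*Proof.* In case (Y), assign the values 1 and 4 according to a satisfying assignment, and complete the product blocks and the partner variables.

In case (N), consider a grounded state. If $\pi_o>0$, define $\xi$ by (6), and set a Boolean variable $x$ to true exactly if $\xi_{X_x}<5/2$. If $\pi_o=0$, take any truth assignment.

Let $H_i\ge h_o$ be the largest height in $\mathcal N(\mathcal S_i)$, and let $D^{(i)}$ be the sum of its deficits. Fix a sufficiently small constant $\eta>0$, and call clause $i$ *tight* if $D^{(i)}<\eta^2H_i$.

For a tight clause, $H_i>0$. Dividing the potentials by $H_i^2$ divides the deficits by $H_i$. Lemma 4.4 thus shows that $H_i\le16h_o$ and that $\xi$ is an $O(\eta)$-solution of $\mathcal S_i$. By (4), each literal $\lambda$ of the clause satisfies

$$\xi_{X_\lambda}(5-\xi_{X_\lambda})=4+O(\eta).$$

Hence $(\xi_{X_\lambda},\xi_{X_{\neg\lambda}})$ is within $O(\eta)$ of $(1,4)$ or of $(4,1)$. The inequality of the clause forces the first alternative for some literal. Our truth assignment therefore satisfies every tight clause.

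It follows that at least $n/10$ clauses are not tight, and so

$$\sum_{i\text{ tight}}H_i\le16nh_o\le160\sum_{i\text{ not tight}}H_i.$$

Each comparator of $\mathcal N(\mathcal S_i)$ sends at most $2H_i$ to $t$. Together with (5), this gives

$$g_t\le98\sum_iH_i\le98\cdot161\sum_{i\text{ not tight}}H_i\le\frac{98\cdot161}{\eta^2}\,(g_t-g_s).\qquad∎$$

**Theorem 5.3.** There is a constant $\varepsilon>0$ such that it is NP-hard to distinguish instances of FB in which $(1-\varepsilon)b$ is infeasible from instances in which $(1+\varepsilon)b$ is feasible. This holds even with a single exit, unit coefficients, the same potential interval at all nodes, and polynomially bounded integer data.

*Proof.* Consider $G(\mathcal N(\mathcal S),M,R)$, and book $16\deg(w)$ units at each entry $w$ of $\mathcal N(\mathcal S)$.

We first show that, for every compliant nomination, the largest potential $\pi_{\max}$ in $\mathcal N(\mathcal S)$ is bounded by an absolute constant that does not depend on $R$. By (11), we have $\pi_s,\pi_t\le9$. So suppose that $\pi_{\max}$ is attained at a node $w\notin\{s,t\}$.

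No arc carries flow into $w$, and the outflow of $w$ is at most $16\deg(w)$. Thus some arc at $w$ carries at most 16 units, and both of its ends have potential $\pi_{\max}-O(1)$. One of these ends, say $v$, is an outlet, a test node, or a middle node, because every arc of $\mathcal N(\mathcal S)$ has such an end.

If $v$ is an outlet, the bound follows. Otherwise, $v$ has degree at most 5 and load at most 80. It receives $O(1)$ units along each arc, since no neighbor has potential above $\pi_{\max}$. Hence it sends at most $O(1)$ units along its arc to an outlet, and so $\pi_v\le9+O(1)$. This proves the bound, and we choose the integer constant $R$ larger than it.

In case (Y), scale the injection of Lemma 4.3 to $|\ell|=2M$. The scaling factor is at most $1/2$, so the load of each entry $w$ is at most $16\deg(w)$. Lemma 4.6(b) then gives a compliant nomination with $\pi_e=R+1$.

In case (N), suppose that a compliant nomination has $h_s\ge1-\rho$, where $0<\rho<1/2$. By (11), we have $h_t\le1+2\rho$ and

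$$f_s\ge(1-2\rho)M,\qquad f_t\le(1+2\rho)M,\qquad\pi_t-\pi_s\le9\rho.$$

Put $\Delta=f_s-g_s=g_t-f_t$. In $\mathcal N(\mathcal S)$, the node $s$ has exactly $M$ arcs, each with coefficient $1/8$. If $\Delta>0$, then (3) and the convexity of $|x|^3$ give

$$9\rho\Delta\ge\frac1{16}\sum_{a\in\delta^{\rm in}(s)}|q_a-q_a^0|^3\ge\frac{\Delta^3}{16M^2},$$

where the sum runs over these $M$ arcs. Hence $\Delta\le12M\sqrt\rho$ in any case, and

$$g_s\ge(1-2\rho-12\sqrt\rho)M,\qquad g_t\le(1+2\rho+12\sqrt\rho)M.$$

For a sufficiently small rational constant $\rho$, this contradicts Lemma 5.2. Fix such a $\rho$. In case (N), every compliant nomination then has $h_s<1-\rho$, so all its potentials lie in $[0,R+1-\rho]$.

Give all nodes the same potential interval of length $L=R+1-\rho/2$. Choose $\varepsilon\in(0,1)$ with

$$(1+\varepsilon)^2(R+1-\rho)\le L<(1-\varepsilon)^2(R+1).$$

By Observation 3.1(a), $(1-\varepsilon)b$ is infeasible in case (Y), and $(1+\varepsilon)b$ is feasible in case (N). Finally, subdivide with a suitable constant multiple of $M^2$ as the factor. This gives an instance of polynomial size and of the required form. ∎

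## 6. Conclusion

For passive networks with the quadratic potential law, FB is ∀ℝ-complete and MPD is ∃ℝ-complete. In the instances of Theorem 4.7, the graph is the only part of the input that grows. This answers the question on strong hardness in [15], and it shows that the question on membership in coNP is equivalent to NP = ∃ℝ. The approximation approach proposed there also has limits on general graphs. Unless P = NP, MPD admits no multiplicative guarantee, and FB cannot be decided in polynomial time up to every fixed relative tolerance.

Our reductions use nodes of large degree and do not bound the treewidth. They leave open whether ∀ℝ-hardness holds for planar networks or for bounded degree, and they do not address the cactus graphs suggested in [15]. It also remains open whether, for a common potential interval, the largest feasible multiple of a booking can be approximated within some constant factor.
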